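# Distribution-free multi-task prediction-regions from a few labels per example

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-task regression predicts $p$ related outputs at once. Conformal prediction surrounds the prediction with a region that contains the whole output-vector with probability $1-\alpha$, but it is calibrated on examples labelled on all $p$ tasks. The present work asks how small a region with this guarantee, for every i.i.d. distribution, can be when each example is labelled on only $k$ tasks. A region valid at every sample size is built from uniformly chosen labels and a polynomial score of degree $k$. It is essentially optimal when the noise concentrates near a generic subspace of dimension at least $k$, with independent regular components along and across it. The reason is that $k$-dimensional marginals then reveal only $k$ moments of the transverse noise.

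For Gaussian noise, this determines the least log-volume in excess of the oracle ellipsoid, with unlimited examples and in the worst case over the inter-task covariance-matrix. As $p\to\infty$, the excess is infinite for $k=1$, equivalent to $\frac p2\log\frac1\alpha$ for $k=2,3$, and equivalent to an identified multiple of $\sqrt p$ for each fixed $k\ge4$. Four labels per example therefore recover the oracle's volume radius, and three do not. For a known, well-conditioned Gaussian model with $\alpha<1/2$, $4\le k\le\sqrt p$ and the tasks of each example chosen at once, the required sample size is $\max(p^2/k^4,\,p/k)$ up to logarithms.

## 1 Introduction

Multi-task regression predicts $p$ real outputs, called tasks, from a common input. In a Reproducing Kernel Hilbert Space (RKHS) of vector-valued functions, a matrix-valued kernel lets related tasks share information (Micchelli and Pontil, 2005). Training such a predictor does not require the tasks to be labelled on the same examples (Evgeniou et al., 2005).

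In this context one also wants a prediction-region that contains the whole output-vector with probability $1-\alpha$, whatever the distribution. Conformal prediction provides one (Vovk et al., 2005). Scores built on an inter-task covariance-matrix $\Gamma$ have been used in its split form (Messoudi et al., 2022) and in its full form (Johnstone and Ndiaye, 2022). Razafindrakoto, Celisse and Lacaille (2026) enclose the full-conformal region of a kernel predictor in an ellipsoid, with $\Gamma$ known or estimated. For known $\Gamma$ they bound the added volume, which they call *thickness*, and argue that closely related tasks keep it small as $p$ grows.

All these methods score complete output-vectors. With many tasks, complete vectors may not exist: a specimen survives only a few destructive tests, and a respondent answers only part of a questionnaire. No score can then be evaluated, and it is unclear whether the relatedness of the tasks can still be turned into a small region.

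Earlier work on incomplete outputs weakens the guarantee or ignores the dependence. Cauchois et al. (2024) ask only that the region contain some output compatible with the partial label. Braun et al. (2026) score the observed coordinates, so that exchangeability protects the observed part of the test output. The case $k=1$, $p=2$ is that of potential outcomes, where joint statements rest on union bounds (Lei and Candès, 2021).

The question is also one about laws with prescribed overlapping marginals (Rüschendorf, 1991). For binary variables, $k$-dimensional marginals and moments of order $k$ are the same thing. This identity underlies the study of bounded independence (Bazzi, 2009; Diakonikolas et al., 2010; Benjamini et al., 2012) and of populations observed a few times each (Tian et al., 2017). For real outputs a marginal is an entire function, and one might expect it to say much more than $k$ moments do.

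The present work makes three contributions.

1. It shows that for strongly related tasks the marginals say no more than the moments (Theorem 8). Markov's inequality for a polynomial of degree $k$ then gives the optimal region, up to a factor free of $p$ and an arbitrarily small change of level (Theorem 9). Both results concern the limit in which the noise concentrates near a subspace, under assumption (Rel) below.

2. It determines the worst-case price of partial labels for Gaussian noise and unlimited examples (Theorem 10, Corollary 11). The table gives its equivalent as $p\to\infty$. The volume radius is the $p$-th root of the volume, $z_\alpha$ is the normal $(1-\alpha)$-quantile, and $t_k(\alpha)>z_\alpha$ solves a univariate moment problem.

| Labels per example | Excess log-volume | Limiting ratio of volume radii |
|---|---|---|
| $1$ | $\infty$ | $\infty$ |
| $2,3$ | $\frac p2\log\frac1\alpha$ | $\alpha^{-1/2}$ |
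| $4,\dots,7$ | $\big(\sqrt{(1-\alpha)/\alpha}-z_\alpha\big)\sqrt{p/2}$ | $1$ |
| any fixed $k\ge4$ | $(t_k(\alpha)-z_\alpha)\sqrt{p/2}$ | $1$ |

3. It finds, up to logarithms, how many examples are needed to reach the ratio $1$ (Theorems 13 and 14). This is for a known, well-conditioned Gaussian model with $\alpha<1/2$ and $4\le k\le\sqrt p$, when the tasks of each example are chosen at once.

Section 2 sets the framework. Section 3 gives a generic calibration scheme and proves its optimality. Section 4 treats Gaussian noise with a known inter-task covariance-matrix. Section 5 shows that the limiting volumes are also attained when this matrix and a regression function in the RKHS are estimated.

## 2 Statistical framework

Section 2.1 describes what is observed. Section 2.2 defines the volume to be minimized and gives the tool behind the lower bounds.

### 2.1 Multi-task regression with partial labels

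Let $(X_1,Y_1),\dots,(X_{n+1},Y_{n+1})$ be independent copies of $(X,Y)\sim P$, with values in $\mathcal X\times\mathbb R^p$. Fix $\alpha\in(0,1)$ and an integer $1\le k<p$.

**Definition 1 ($k$-label procedure).** A $k$-label procedure sees $X_1,\dots,X_{n+1}$ and a random seed. It queries coordinates of $Y_1,\dots,Y_n$, at most $k$ per example. Each query may depend on everything seen so far. From this *transcript* it outputs a region $\widehat C\subseteq\mathbb R^p$, with jointly measurable membership. The procedure is *valid* if
$$\mathbb P\big[Y_{n+1}\in\widehat C\big]\ge1-\alpha\qquad\text{for every }P.$$

The procedures constructed below do not choose their queries. They only need the set $M_i$ of labelled tasks of example $i$ to satisfy the following.

**Assumption (Unif).** The $M_i$ are uniform $k$-subsets of $\{1,\dots,p\}$, independent of each other and of the data.

**Notation.** Lebesgue measure is $\mathcal V$, and $\omega_p$ is the volume of the unit ball of $\mathbb R^p$. The set of non-negative polynomials of degree at most $k$ is $\mathcal P_k^+$. The *$k$-marginals* of a random vector are the laws of its sub-vectors of length $k$. An *additive model* is a law with $Y=f(X)+R$ and $R$ independent of $X$.

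### 2.2 Attainable volume

Validity is required for all distributions, whereas the volume is assessed at a given one.

**Definition 2 (Attainable volume).** Let $\mathcal V_k^*(P)$ be the infimum of the numbers $v$ for which there are valid $k$-label procedures, one for each $n$, with $\mathbb P[\mathcal V(\widehat C)\le v]\to1$ under $P$.

These procedures may be tailored to $P$. A lower bound on $\mathcal V_k^*(P)$ therefore applies even to someone who has guessed $P$ correctly and has unlimited examples.

**Lemma 3 (Transfer).** *Let $P_0,P_1$ be additive models with the same $f$, the same input law, and noise laws $\nu_0,\nu_1$.*

*(i) If $\nu_0$ and $\nu_1$ have the same $k$-marginals, the transcript of any $k$-label procedure has the same law under $P_0$ and $P_1$.*

*(ii) Suppose that the two transcript laws of a valid procedure are within $\tau$ in total variation, and that $\nu_1(A)\le1-\alpha-\eta$ whenever $\mathcal V(A)\le v$. Then $\mathbb P[\mathcal V(\widehat C)>v]\ge\eta-\tau$ under $P_0$.*

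Appendix A contains the proof.

## 3 Moment-based prediction

Section 3.1 builds valid regions from polynomial scores. Section 3.2 shows what $k$ labels cannot reveal, and Section 3.3 deduces that these regions are optimal.

### 3.1 Calibration scheme

Write $n=2N$, discarding one example if needed. Let $\hat f$ be a predictor independent of these examples and of the test point, and put $\widehat R_i=Y_i-\hat f(X_i)$. For a fixed $b_0\ge0$, the first half of the sample defines
$$b=\max\Big(b_0,\ \max_{i\le N,\ a\in M_i}|\widehat R_{i,a}|\Big).$$
Let $\overline R_i$ be $\widehat R_i$ with each coordinate clipped to $[-b,b]$. Write $\overline{\mathbb E}S=\mathbb E[S(\overline R_{n+1})\mid\hat f,b]$.

**Definition 4 (Calibration scheme).** Let $\mathcal S$ be a family of non-negative scores on $\mathbb R^p$. Let $\widehat U$ be computed from the training examples and satisfy
$$\mathbb P\big[\overline{\mathbb E}S\le\widehat U(S)\text{ for all }S\in\mathcal S\big]\ge1-\delta.\tag{1}$$
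Put $\alpha_N=\alpha-\delta-\frac{p}{k(N+1)}$. From the training examples, choose any $\widehat S\in\mathcal S$ with $\widehat U(\widehat S)\le\alpha_N$, and output
$$\widehat C=\big\{y:\widehat S\big(y-\hat f(X_{n+1})\big)<1\big\}.$$
If $\alpha_N\le0$, output $\mathbb R^p$.

**Theorem 5.** *Under (Unif), every instance of Definition 4 is valid.*

Appendix B.2 contains the proof.

A monomial $r^\beta$ of degree at most $k$ involves at most $k$ tasks, so its mean can be estimated by inverse probability weighting:
$$\hat\mu_\beta=\frac1N\sum_{i=N+1}^{2N}\overline R_i^{\,\beta}\,\frac{\mathbf 1\{\operatorname{supp}\beta\subseteq M_i\}}{\mathbb P[\operatorname{supp}\beta\subseteq M_i]}.$$
For $S(r)=\sum_\beta c_\beta r^\beta$, set
$$\widehat U(S)=\sum_\beta c_\beta\hat\mu_\beta+\rho_N\sum_\beta|c_\beta|,\qquad\rho_N=\binom{p+k}{k}^{3/2}\frac{(1+b)^k}{\sqrt{N\delta}}.\tag{2}$$

The **Moment**-region is the instance with $\mathcal S=\mathcal P_k^+$, the bound (2), $b_0=0$ and $\delta=N^{-1/2}$. Among the scores with rational coefficients and $\widehat U(S)\le\alpha_N$, it takes the first, in a fixed enumeration, whose volume is within $1/N$ of the infimum. No claim is made that this choice can be computed efficiently. Sections 4.2 and 5 give explicit ellipsoidal instances.

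**Definition 6 (Markov volume).** For a random vector $R$ and $a\in(0,1)$, let
$$\mathrm{MV}_k(R,a)=\inf\big\{\mathcal V(\{S<1\}):S\in\mathcal P_k^+,\ \mathbb ES(R)\le a\big\}.$$

**Proposition 7.** *Assume (Unif) and $k\ge2$. The bound (2) satisfies (1), so the **Moment**-region is valid.*

*Suppose also that $\|\hat f-f\|_{L^\infty(P_X)}\to0$ in probability and that $R=Y-f(X)$ has $\mathbb E\|R\|^{4k}<\infty$. Then $\rho_N\to0$ and $\hat\mu_\beta\to\mathbb ER^\beta$ in probability. Moreover, for $\alpha'<\alpha$ and $v>\mathrm{MV}_k(R,\alpha')$,*
$$\mathbb P[\mathcal V(\widehat C)\le v]\to1.$$

Appendix B.3 contains the proof. Taking $\hat f=f$ gives $\mathcal V_k^*(P)\le\mathrm{MV}_k(R,\alpha')$.

### 3.2 What $k$ labels reveal

The **Moment**-region keeps finitely many numbers from the $k$-marginals and discards the rest. This loses almost nothing when the tasks are strongly related, in the following sense.

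**Assumption (Rel).** For $\varepsilon>0$, $P_\varepsilon$ is an additive model with noise
$$R=V\zeta+\varepsilon Ww.$$
The matrix $[V\ W]$ is orthogonal. The block $V$ has $m$ columns, with $k\le m<p$, and any $k$ of its rows are linearly independent. Put $d=p-m$. The vectors $\zeta\in\mathbb R^m$ and $w\in\mathbb R^d$ are independent and centred, with finite moments of order $4k$. They have continuous positive densities $g$ and $h$, and $g$ is bounded.

The condition on the rows holds for almost every $m$-dimensional subspace. No parametric form is imposed on $g$ or $h$.

**Theorem 8 ($k$ labels reveal $k$ moments).** *Assume (Rel). Let $\nu$ be any probability density on $\mathbb R^d$ with the same moments as $h$ up to order $k$, and let $\eta>0$. For every small enough $\varepsilon$, there is a random pair $(\zeta',w')$ such that:*

*(i) its law is within $\eta$ of $g\otimes\nu$ in total variation;*

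*(ii) $V\zeta'+\varepsilon Ww'$ has exactly the same $k$-marginals as $V\zeta+\varepsilon Ww$.*

Appendix B.4 contains the proof. The moment condition cannot be dispensed with, since (ii) forces $w'$ and $w$ to have the same moments up to order $k$.

The proof rests on two facts. First, differentiating a test function once in each of $k+1$ distinct tasks produces a function whose $k$-marginals all vanish. Second, such derivatives generate every transverse derivative of order $k+1$, up to terms of relative size $\varepsilon$.

### 3.3 Optimality for strongly related tasks

**Theorem 9.** *Assume (Rel) and $k\ge2$, and let $0<\alpha'<\alpha<\alpha''<1$. Then*
$$\liminf_{\varepsilon\to0}\frac{\mathcal V_k^*(P_\varepsilon)}{\varepsilon^d}\ \ge\ \frac{1-\alpha/\alpha''}{\|g\|_\infty}\,\mathrm{MV}_k(w,\alpha''),$$
*and, for every $\varepsilon>0$,*
$$\frac{\mathcal V_k^*(P_\varepsilon)}{\varepsilon^d}\ \le\ \omega_m\Big(\frac{\mathbb E\|\zeta\|^2}{\alpha-\alpha'}\Big)^{m/2}\mathrm{MV}_k(w,\alpha').$$
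*The **Moment**-region with $\hat f=f$ attains the upper bound.*

Appendix B.5 contains the proof. The two prefactors depend on the levels and on the law of $\zeta$, but not on $p$ or $h$. The lower bound covers regions of every shape, randomized procedures and adaptive queries.

A non-negative polynomial has even degree. Hence $\mathrm{MV}_{2j+1}=\mathrm{MV}_{2j}$, and labels help only in pairs.

## 4 Known inter-task covariance-matrix

This section considers additive models $P_\Gamma$ with $R\sim\mathcal N(0,\Gamma)$, where $f$ and the positive definite matrix $\Gamma$ are given. They serve as a working model only, and validity is still required for every $P$. Section 4.1 treats unlimited examples, and Section 4.2 finite samples.

Put $q_\Gamma(r)=r^\top\Gamma^{-1}r/p$. Let $T_p\sim\chi^2_p/p$, and let $Q(\alpha)$ be its $(1-\alpha)$-quantile. The smallest set of noise probability $1-\alpha$ is the oracle ellipsoid $\{q_\Gamma\le Q(\alpha)\}$, of volume
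$$v^{\mathrm{or}}(\Gamma)=\omega_p\det(\Gamma)^{1/2}\big(pQ(\alpha)\big)^{p/2}.$$
With complete labels, conformal calibration of $q_\Gamma$ converges to this ellipsoid. The price of partial labels is therefore measured by the *log-thickness* and its worst attainable value,
$$\mathrm{LTHK}=\log\frac{\mathcal V(\widehat C)}{v^{\mathrm{or}}(\Gamma)},\qquad\Lambda_k(p)=\sup_\Gamma\ \log\frac{\mathcal V_k^*(P_\Gamma)}{v^{\mathrm{or}}(\Gamma)}.$$
The ratio of volume radii, a criterion also used by Gao et al. (2025), is $e^{\mathrm{LTHK}/p}$.

### 4.1 Worst-case log-thickness

Let $\overline Q_k(a)$ be the infimum of the $t\ge0$ for which some univariate polynomial $s$ of degree at most $k/2$ satisfies
$$s\ge\mathbf 1_{[t,\infty)}\text{ on }\mathbb R_+,\qquad\mathbb Es(T_p)\le a.\tag{3}$$
This is the classical Chebyshev–Markov bound on a quantile given $\lfloor k/2\rfloor$ moments (Karlin and Studden, 1966). For each $t$, (3) is a semidefinite feasibility problem whose size depends only on $k$ (Bertsimas and Popescu, 2005).

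**Theorem 10.** *For $p\ge2$, $\Lambda_1(p)=\infty$. For $2\le k<p$ and $0<\alpha'<\alpha<\alpha''<1$,*
$$\frac p2\log\frac{\overline Q_k(\alpha'')}{Q(\alpha)}-C\ \le\ \Lambda_k(p)\ \le\ \frac p2\log\frac{\overline Q_k(\alpha')}{Q(\alpha)},$$
*where $C$ depends only on $k$, $\alpha$ and $\alpha''$.*

Appendix C.2 contains the proof. The upper bound is the log-thickness of a Mahalanobis ellipsoid, so no other shape does substantially better in the worst case.

The lower bound uses matrices with $k$ eigenvalues equal to $1$ and the others very small. These satisfy the polynomial eigenvalue decay assumed by Razafindrakoto et al. (2026), with any exponent. Relative to the oracle, strongly related tasks are thus the least favourable case.

Let $Z$ be standard normal. For $k\ge4$, let $t_k(a)$ be the infimum of the $t\in\mathbb R$ for which some polynomial $s$ of degree at most $k/2$ satisfies $s\ge\mathbf 1_{[t,\infty)}$ on $\mathbb R$ and $\mathbb Es(Z)\le a$.

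**Corollary 11.** *Fix $k$ and $\alpha$. As $p\to\infty$,*
$$\Lambda_k(p)\sim\frac p2\log\frac1\alpha\quad(k=2,3),\qquad\Lambda_k(p)\sim\big(t_k(\alpha)-z_\alpha\big)\sqrt{\frac p2}\quad(k\ge4).$$
*Moreover $t_k(\alpha)>z_\alpha$, and $t_k(\alpha)=\sqrt{(1-\alpha)/\alpha}$ for $4\le k\le7$.*

Appendix C.3 contains the proof. At $\alpha=0.1$, two or three labels inflate the volume radius by a factor of about $3.16$. Four labels inflate it by about $1+1.22/\sqrt p$. Two labels identify $\Gamma$ and certify the mean of $q_\Gamma(R)$, but four are needed to certify that it concentrates.

The failure of three labels does not depend on ill-conditioning. It already occurs for the matrix in the experiments of Razafindrakoto et al. (2026), repeated along the diagonal.

**Proposition 12.** *Let $\gamma=\frac12-\alpha>0$ and let $p\ge4$ be even. Let $\Gamma$ be block-diagonal with blocks $\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix}$. For every $n$, every valid $3$-label procedure satisfies*
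$$\mathbb P\big[\mathrm{LTHK}\ge cp-C\sqrt p\,\big]\ge\gamma/2$$
*under $P_\Gamma$. Here $c>0$ is absolute and $C$ depends only on $\alpha$.*

Appendix C.4 contains the proof.

### 4.2 Finite-sample bounds on the log-thickness

Let $k\ge4$ and $\ell=\lfloor k/4\rfloor$. Take $\hat f=f$ and $b_0^2=2\|\Gamma\|_{\mathrm{op}}\log(2p^2N)$.

For each example $i>N$, draw $4\ell$ independent uniform task indices and relabel their distinct values by a uniform injection into $M_i$. Under (Unif) the new indices are again independent and uniform, and all of them are labelled. Split them into four groups of size $\ell$. With $e_a$ the canonical basis vectors and repeated indices counted, set
$$r_{i,j}=\frac p\ell\sum_{a\in\text{group }j}\overline R_{i,a}\,e_a,\qquad G_i=\Big(\frac{r_{i,1}^\top\Gamma^{-1}r_{i,2}}p-1\Big)\Big(\frac{r_{i,3}^\top\Gamma^{-1}r_{i,4}}p-1\Big).$$
Put $B=\|\Gamma^{-1}\|_{\mathrm{op}}b^2$, $\Sigma=1+B^2+3B^2p/\ell^2$ and
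$$\hat u=\Big(\frac1N\sum_{i>N}G_i\Big)_++\frac{\Sigma}{\sqrt{N\delta}}.$$
The **Quartic**-region is the ellipsoid
$$\widehat C=\Big\{y:q_\Gamma\big(y-f(X_{n+1})\big)\le1+\sqrt{\hat u/\alpha_N}\Big\}.$$

**Theorem 13.** *Assume (Unif), $4\le k\le\sqrt p$, $0<\delta\le\alpha/4$ and $N\ge4p/(\alpha k)$. The **Quartic**-region is valid. Let $\kappa$ be the condition number of $\Gamma$. Under $P_\Gamma$, with probability at least $1-\delta-1/p$,*
$$\mathrm{LTHK}\le C\Big(\frac{\kappa\log(np)}{\delta^{1/4}}\cdot\frac{p^{3/2}}{k\,n^{1/4}}+\sqrt p\Big),$$
*where $C$ depends only on $\alpha$.*

**Theorem 14.** *Let $\gamma=\frac12-\alpha>0$. For each $p$ there is a matrix $\Gamma$ with condition number at most $3$ and the following property. Consider any valid $k$-label procedure that chooses $M_i$ from the seed, the inputs and the labels of earlier examples. Under $P_\Gamma$:*

*(i) with probability at least $\gamma/4$,*
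$$\mathrm{LTHK}\ge c\min\Big(p,\ \frac{p^{3/2}}{k\,n^{1/4}}\Big)-C\sqrt p,$$
*where $c,C>0$ depend only on $\alpha$;*

*(ii) if $nk\le\gamma p/2$, then $\mathcal V(\widehat C)=\infty$ with probability at least $\gamma/4$.*

Appendices C.5 and C.6 contain the proofs. Consider the matrices with $\kappa\le3$, and let $\alpha<1/2$ and $4\le k\le\sqrt p$. For the designs of Theorem 14, a ratio of volume radii tending to $1$ then takes
$$n\approx\max\big(p^2/k^4,\ p/k\big)$$
examples, up to logarithmic factors.

## 5 Estimated inter-task covariance-matrix

This section drops the knowledge of $f$ and $\Gamma$. Section 5.1 defines the estimators, and Section 5.2 gives their guarantee. Unlike the regions of Razafindrakoto et al. (2026), these use sample splitting, which does not affect the limits below.

### 5.1 Predictor and explicit region

Write $n=3N$, and reserve a set $I$ of $N$ examples for training. Let $\mathcal H$ be a separable RKHS of $\mathbb R^p$-valued functions, with a bounded measurable matrix-valued kernel. Let $\Pi_i$ project on the tasks in $M_i$, and define
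$$\hat f=\operatorname*{argmin}_{f'\in\mathcal H}\ \frac1N\sum_{i\in I}\big\|\Pi_i\big(Y_i-f'(X_i)\big)\big\|^2+\lambda\|f'\|_{\mathcal H}^2,\qquad\lambda=N^{-1/4}.\tag{4}$$
The other $2N$ examples are used as for the **Moment**-region. Let $\widehat\Gamma$ be the matrix of the estimates $\hat\mu_\beta$ with $|\beta|=2$.

Fix $\alpha'<\alpha$, $t>\overline Q_k(\alpha')$, and a polynomial $s$ satisfying (3) with $a=\alpha'$. Suppose that $\widehat\Gamma$ is positive definite, $\alpha_N>0$ and $\widehat U(s\circ q_{\widehat\Gamma})\le\alpha_N$. The **Plug-in**-region is then
$$\big\{y:q_{\widehat\Gamma}\big(y-\hat f(X_{n+1})\big)<t\big\}.$$
Otherwise it is $\mathbb R^p$.

### 5.2 Coverage and limiting volume

**Theorem 15.** *Assume (Unif) and $k\ge2$, and use the predictor (4). The **Moment**- and **Plug-in**-regions are valid for every $n$. For fixed $p$ and $n\to\infty$, the following hold.*

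*(i) If $\mathbb E[Y\mid X]=f(X)$ with $f\in\mathcal H$, and $\mathbb E\|Y\|^{4k}<\infty$, the conclusions of Proposition 7 hold. For $f\in\mathcal H$, the **Moment**-region therefore attains the upper bounds of Theorems 9 and 10 with no knowledge of $f$ or of the noise law.*

*(ii) Under $P_\Gamma$ with $f\in\mathcal H$, the log-thickness of the **Plug-in**-region tends in probability to $\frac p2\log(t/Q(\alpha))$.*

Appendix D contains the proof. The equivalents in Corollary 11 are thus the same whether $\Gamma$ is known or estimated. No finite-sample rate is claimed in the estimated case.

## Appendix A. Concerning the statistical framework

**Proof of Lemma 3.** (i) There are finitely many possible sequences of queries. Fix one. The event that the procedure makes exactly these queries, and the transcript on that event, are functions of the seed, the inputs and the labels in the sequence. At most $k$ labels per example are involved, so these variables have the same joint law under $P_0$ and $P_1$. Sum over the sequences.

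(ii) The test noise is independent of the transcript. Under $P_1$, validity gives
$$1-\alpha\le\mathbb P[\mathcal V(\widehat C)>v]+(1-\alpha-\eta).$$
Passing to $P_0$ changes this probability by at most $\tau$. ∎

## Appendix B. Concerning moment-based prediction

### B.1 Preliminary properties

Fix $\psi\in C_c^\infty(\mathbb R^d)$ with $\psi\ge0$ and $\int\psi=1$. Since $\int\pi^2\psi>0$ for every nonzero polynomial $\pi$, the following holds.

**(M)** The linear map that sends a polynomial $\pi$ of degree at most $k$ to the moments of $\pi\psi$ of orders $0,\dots,k$ is bijective.

**Lemma 16.** *Let $h,\nu$ be as in Theorem 8, and let $\eta\in(0,1)$. There is $u\in C_c^\infty(\mathbb R^d)$ whose moments of orders $0,\dots,k$ vanish, such that $h+u>0$ and $\|h+u-\nu\|_1\le3\eta$.*

*Proof.* Choose $\nu_l,h_l\in C_c^\infty$ with $\nu_l\ge0$ and $0\le h_l\le h$, converging to $\nu$ and $h$ in $L^1((1+\|w\|^k)\,dw)$. This is possible because $h$ is continuous and positive.

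The moments of $(1-\eta)(\nu_l-h_l)$ up to order $k$ tend to $0$. By (M), they are those of $\pi_l\psi$ for polynomials $\pi_l\to0$. Put $u_l=(1-\eta)(\nu_l-h_l)-\pi_l\psi$. For large $l$,
$$h+u_l\ge\eta h-|\pi_l|\psi>0.$$
Also $\|h+u_l-\nu\|_1\to\eta\|h-\nu\|_1\le2\eta$. ∎

Let $V_a,W_a$ be the $a$-th rows of $V,W$, and put $D_a=\langle W_a,\nabla_w\rangle$. Step 2 of the next proof is the classical argument that a face ring, modulo a linear system of parameters, is spanned by square-free monomials (Kind and Kleinschmidt, 1979; Stanley, 1996).

**Lemma 17.** *If the moments of $u\in C_c^\infty(\mathbb R^d)$ of orders $0,\dots,k$ vanish, then*
$$u=\sum_{A\subseteq\{1,\dots,p\},\ |A|=k+1}\Big(\prod_{a\in A}D_a\Big)u_A\qquad\text{with }u_A\in C_c^\infty(\mathbb R^d).$$

*Proof.* **Step 1.** By the Poincaré lemma with compact supports, a $C_c^\infty$ function with zero integral is the divergence of a $C_c^\infty$ field (Bott and Tu, 1982). Every $v\in C_c^\infty$ can thus be written as $(\int v)\psi+\sum_j\partial_jv_j$. Applying this $k+1$ times gives
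$$u=\pi(\nabla)\psi+\sum_{|\beta|=k+1}\partial^\beta u_\beta,\qquad\deg\pi\le k.$$
Take Fourier transforms. Those of $u$ and of the last sum are $O(\|\xi\|^{k+1})$ at $0$, and $\hat\psi(0)=1$. Hence $\pi=0$.

**Step 2.** Put $t=W\xi$, so that $t_a=\langle W_a,\xi\rangle$, $\xi=W^\top t$ and $V^\top t=0$. It remains to show that every monomial of degree $k+1$ in $t$, viewed as a polynomial in $\xi$, is a combination of square-free ones.

Take a monomial with support $A$ in which some $t_a$ is repeated. Then $|A|\le k$, so the rows of $V$ indexed by $A$ are independent. There is therefore a vector $c$ with $(Vc)_a=1$ and $(Vc)_{a'}=0$ for $a'\in A\setminus\{a\}$. The identity $c^\top V^\top t=0$ reads
$$t_a=-\sum_{a'\notin A}(Vc)_{a'}\,t_{a'}.$$
Substitute it for one factor $t_a$. Every resulting monomial has a strictly larger support. Repeat until all supports have size $k+1$. ∎

### B.2 Proof of Theorem 5

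Assume $\alpha_N>0$, and condition on $\hat f$. Give the test point an independent uniform $k$-subset $M_{n+1}$. The variables $\max_{a\in M_i}|\widehat R_{i,a}|$ for $i\in\{1,\dots,N,n+1\}$ are exchangeable. The last one therefore exceeds $b$ with probability at most $1/(N+1)$.

Given everything else, $M_{n+1}$ contains a largest coordinate of $\widehat R_{n+1}$ with probability at least $k/p$. Hence
$$\mathbb P\big[\overline R_{n+1}\ne\widehat R_{n+1}\big]\le\frac p{k(N+1)}.\tag{5}$$
On the event in (1), Markov's inequality bounds the conditional probability of $\widehat S(\overline R_{n+1})\ge1$, given the training examples, by $\alpha_N$. The total miscoverage is at most $\alpha_N+\delta+\frac p{k(N+1)}=\alpha$. ∎

### B.3 Proof of Proposition 7

There are $L=\binom{p+k}k$ monomials, and every inclusion probability is at least $1/\binom pk\ge1/L$. Given $(\hat f,b)$, the terms of $\hat\mu_\beta$ are independent, bounded by $L(1+b)^k$, and have mean $\overline{\mathbb E}r^\beta$. Chebyshev's inequality and a union bound give
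$$\max_\beta|\hat\mu_\beta-\overline{\mathbb E}r^\beta|\le\rho_N$$
with probability at least $1-\delta$. This implies (1).

The moment assumption gives $\max_{i\le N}\|R_i\|=o_P(N^{1/(4k)})$. The same holds for $b$, so $\rho_N\to0$ in probability. By (5) and the convergence of $\hat f$, the difference $\overline R_{n+1}-R_{n+1}$ tends to $0$ in probability. When $\|\hat f-f\|_{L^\infty}\le1$, we have $\|\overline R_{n+1}\|\le\|R_{n+1}\|+1$. Dominated convergence gives $\overline{\mathbb E}r^\beta\to\mathbb ER^\beta$ in probability, and the same follows for $\hat\mu_\beta$.

Choose $S\in\mathcal P_k^+$ with $\mathbb ES(R)\le\alpha'$ and $\mathcal V(\{S<1\})<v$. Its degree is at most $2\lfloor k/2\rfloor$. Add a small multiple of $(1+\|r\|^2)^{\lfloor k/2\rfloor}$ and round the coefficients finely. This gives a rational polynomial $S'\ge S$ with $\mathbb ES'(R)<\alpha$.

Now $\widehat U(S')\to\mathbb ES'(R)$ and $\alpha_N\to\alpha$. With probability tending to one, $S'$ is a candidate, and then $\mathcal V(\widehat C)\le\mathcal V(\{S<1\})+1/N\le v$. ∎

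### B.4 Proof of Theorem 8

It suffices to obtain an $L^1$ error of $6\eta$ for every $\eta\in(0,1)$. Take $u$ from Lemma 16 and the $u_A$ from Lemma 17. Choose $\chi\in C_c^\infty(\mathbb R^m)$ with $0\le\chi\le g$ and $\int\chi\ge1-\eta$. Put $E_a=\langle V_a,\nabla_\zeta\rangle$, and define
$$F_\varepsilon(\zeta,w)=g(\zeta)h(w)+\sum_{|A|=k+1}\ \prod_{a\in A}(D_a+\varepsilon E_a)\,\big[\chi(\zeta)u_A(w)\big].$$

**Positivity.** At $\varepsilon=0$,
$$F_0=gh+\chi u=(g-\chi)h+\chi(h+u),$$
which is continuous and positive. The difference $F_\varepsilon-F_0$ is uniformly $O(\varepsilon)$ and is supported in a fixed compact set. Hence $F_\varepsilon>0$ for small $\varepsilon$.

**Marginals.** Change variables to $r=V\zeta+\varepsilon Ww$. The Jacobian is constant, and
$$D_a+\varepsilon E_a=\varepsilon\,\frac{\partial}{\partial r_a}.$$
Let $M$ be a set of $k$ tasks. Each $A$ contains some $a\notin M$. Its term is then the derivative in $r_a$ of a compactly supported function, and it vanishes when $r_a$ is integrated out. Thus $F_\varepsilon$ is a probability density, and it gives $r_M$ the same law as $gh$ does. This proves (ii).

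**Approximation.** We have
$$\|F_0-g\otimes\nu\|_1\le\|g-\chi\|_1\|h-\nu\|_1+\|h+u-\nu\|_1\le5\eta.$$
Also $\|F_\varepsilon-F_0\|_1\le\eta$ for small $\varepsilon$. This proves (i). ∎

### B.5 Proof of Theorem 9

**Upper bound.** Take $S\in\mathcal P_k^+$ on $\mathbb R^d$ with $\mathbb ES(w)\le\alpha'$, and $0<c<(\alpha-\alpha')/\mathbb E\|\zeta\|^2$. The polynomial
$$r\mapsto S(W^\top r/\varepsilon)+c\|V^\top r\|^2$$
has mean below $\alpha$ under the noise law. The set where it is below $1$ has volume at most $\omega_mc^{-m/2}\varepsilon^d\,\mathcal V(\{S<1\})$. Apply Proposition 7, and optimize over $S$ and $c$.

**Lower bound.** Let $v$ exceed the lower limit in the statement. There are $\varepsilon_l\to0$ and valid procedures, each with its own sample size, such that the event $\mathcal E_l=\{\mathcal V(\widehat C_l)\le v\varepsilon_l^d\}$ has probability at least $1-1/l$ under $P_{\varepsilon_l}$.

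With the transcript drawn under $P_{\varepsilon_l}$ and an independent $\zeta\sim g$, define for $x\in\mathbb R^d$
$$\phi_l(x)=\mathbb P\big[\mathcal E_l\text{ holds and }f(X_{n+1})+V\zeta+\varepsilon_lWx\in\widehat C_l\big].$$
Fubini's theorem gives $\int\phi_l\le\|g\|_\infty v$. Along a subsequence, $\phi_l$ converges weak-$*$ in $L^\infty$ to some $\phi$ with $0\le\phi\le1$ and $\int\phi\le\|g\|_\infty v$.

Fix a density $\nu$ with the moments of $h$ up to order $k$, and fix $\eta>0$. For large $l$, apply validity to the additive model provided by Theorem 8. By Lemma 3(i) the transcript law is unchanged, so
$$1-\alpha\le\int\phi_l\,\nu+\eta+1/l.$$
Letting $l\to\infty$ and then $\eta\to0$ yields
$$\int(1-\phi)\,\nu\le\alpha\qquad\text{for every such }\nu.\tag{6}$$

The next step is the duality argument of Isii (1962). For a vector $\mu$ of moments of orders $1,\dots,k$, let $\Psi(\mu)$ be the supremum of $\int(1-\phi)\nu$ over the probability densities with these moments. The function $\Psi$ is concave and bounded on its convex domain. By (M), the moment vector $\mu_h$ of $h$ is interior to this domain. Hence $\Psi$ has an affine majorant that touches it at $\mu_h$.

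An affine function of the moments is the integral of a polynomial. There is thus a polynomial $S$ of degree at most $k$ such that
$$\int(1-\phi)\nu\le\int S\nu\ \text{ for every compactly supported density }\nu,\qquad\mathbb ES(w)=\Psi(\mu_h)\le\alpha,$$
where the last inequality is (6). It follows that $S\ge1-\phi$ almost everywhere, and so $S\in\mathcal P_k^+$.

The polynomial $S'=(\alpha''/\alpha)S$ has mean at most $\alpha''$. Up to a null set, $\{S'<1\}\subseteq\{\phi>1-\alpha/\alpha''\}$. Therefore
$$\mathrm{MV}_k(w,\alpha'')\le\frac{\int\phi}{1-\alpha/\alpha''}\le\frac{\|g\|_\infty\,v}{1-\alpha/\alpha''}.\qquad∎$$

## Appendix C. Concerning the known inter-task covariance-matrix case

### C.1 Preliminary properties

The central limit theorem gives, for fixed $a\in(0,1)$,
$$\sqrt{p/2}\,\big(Q(a)-1\big)\to z_a,\qquad\text{hence}\qquad\tfrac p2|\log Q(a)|\le C_a\sqrt p.\tag{7}$$

The following compactness property is also used.

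**(K)** A sequence of polynomials of bounded degree, non-negative on $[-1,1]$ and with bounded integrals there, has a convergent subsequence.

**Lemma 18.** *For $k\ge4$, the function $t_k$ is finite and continuous on $(0,1)$, and $t_k(a)>z_a$. For $4\le k\le7$, $t_k(a)=\sqrt{(1-a)/a}$.*

*Proof.* Call $s$ *$(t,a)$-admissible* if it satisfies the conditions defining $t_k(a)$. For $t>0$, the polynomial $(1+tx)^2/(1+t^2)^2$ is $(t,1/(1+t^2))$-admissible. Hence $z_a\le t_k(a)\le\sqrt{(1-a)/a}$.

For $k\le7$, an admissible polynomial has degree at most $2$. Its Gaussian mean then equals its mean under any standardized two-point law. Take the one with mass $a''>a$ at $\sqrt{(1-a'')/a''}$. It forces $t>\sqrt{(1-a'')/a''}$, and letting $a''\downarrow a$ gives the stated value.

By (K), if $(t_l,a_l)\to(t,a)$, any $(t_l,a_l)$-admissible polynomials have a $(t,a)$-admissible limit point. The infimum is therefore attained, and the non-increasing function $t_k$ is right-continuous. A polynomial cannot equal $\mathbf 1_{[t,\infty)}$ almost everywhere, so $\mathbb P[Z\ge t_k(a)]<a$. Thus $t_k(a)>z_a$.

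For left-continuity, let $s$ be $(t',a)$-admissible and let $t>t'$. Since $a<1$, $s$ is non-constant, of even degree $2j$. Let the $x_i$ be the real zeros of $s$ together with the zeros of $s-1$ in $[t,\infty)$. They are all local minima, so their multiplicities $n_i$ are even.

The derivative $s'$ vanishes to order $n_i-1$ at $x_i$. By Rolle's theorem, it also vanishes between consecutive points of the same kind. Hence $\sum n_i-2\le2j-1$, and by parity $\sum n_i\le2j$.

Put $\pi(x)=\prod_i(x-x_i)^{n_i}\ge0$. Then $\pi/s$ is bounded on $\mathbb R$, and $\pi/(s-1)$ is bounded on $[t,\infty)$. For small $\eta>0$, the polynomial $s-\eta\pi$ is therefore $(t,a')$-admissible for some $a'<a$. This proves left-continuity. ∎

### C.2 Proof of Theorem 10

**One label.** If $\Gamma$ has unit diagonal, $\mathcal N(0,\Gamma)$ and $\mathcal N(0,I_p)$ have the same $1$-marginals. By Lemma 3, $\mathcal V_1^*(P_\Gamma)$ is at least the volume of the centred ball of standard Gaussian mass $(1-\alpha)/2$. Let $\det\Gamma\to0$.

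**Upper bound.** For $t>\overline Q_k(\alpha')$, take $s$ satisfying (3) with $a=\alpha'$. Then $S=s\circ q_\Gamma$ belongs to $\mathcal P_k^+$, has mean at most $\alpha'$, and satisfies $\{S<1\}\subseteq\{q_\Gamma<t\}$. Apply Proposition 7.

**Lower bound.** Let $m=k$ and $d=p-k$. Obtain $V$ by orthonormalizing the columns of a $p\times k$ Vandermonde matrix with distinct nodes. Take $\zeta$ and $w$ standard Gaussian. Then (Rel) holds, $\Gamma=VV^\top+\varepsilon^2WW^\top$, and
$$v^{\mathrm{or}}(\Gamma)=\varepsilon^d\omega_p\big(pQ(\alpha)\big)^{p/2}.$$
Put $a=(\alpha+\alpha'')/2$, and define $\eta>0$ by $a=(1-2\eta)\alpha''$. By Theorem 9, it remains to bound $\mathrm{MV}_k(w,a)$ from below.

Let $\theta$ consist of the first $d$ coordinates of a uniform point on the unit sphere of $\mathbb R^p$. Its density on the unit ball is
$$\frac{c_k}{p\,\omega_p}\big(1-\|\theta\|^2\big)^{k/2-1},$$
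where $c_k$ depends only on $k$. Since $\mathbb E[1-\|\theta\|^2]=k/p$, we have $1-\|\theta\|^2\le k/(p\eta)$ with probability at least $1-\eta$. For $x>0$, the density of $\sqrt{px}\,\theta$ on this event is at most
$$D(x)=\frac{c_k\,(k/\eta)^{k/2-1}}{\omega_p\,p^{p/2}\,x^{d/2}}.$$

Fix $0<t<\overline Q_k(\alpha'')$. Suppose that some $S\in\mathcal P_k^+$ has $\mathbb ES(w)\le a$ and $\mathcal V(\{S<1\})\le\eta/D(t)$. Define $s(x)=\mathbb ES(\sqrt{px}\,\theta)$.

Odd terms vanish, so $s$ is a polynomial of degree at most $k/2$. It is non-negative on $\mathbb R_+$, and $\mathbb Es(T_p)=\mathbb ES(w)\le a$. For $x\ge t$,
$$s(x)\ge\mathbb P\big[S(\sqrt{px}\,\theta)\ge1\big]\ge1-2\eta.$$
Thus $s/(1-2\eta)$ satisfies (3) at level $\alpha''$, contradicting the choice of $t$. Hence $\mathrm{MV}_k(w,a)\ge\eta/D(t)$.

Theorem 9, with $a$ in place of $\alpha''$, now gives
$$\Lambda_k(p)\ge\frac p2\log\frac t{Q(\alpha)}-\frac k2\log t-C(k,\alpha,\alpha'').$$
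The choice $s(x)=\alpha''x$ in (3) shows that $t\le1/\alpha''$. Let $t\uparrow\overline Q_k(\alpha'')$. ∎

### C.3 Proof of Corollary 11

For $k=2,3$, the polynomial in (3) is $c_0+c_1x$ with $c_0,c_1\ge0$, $c_0+c_1\le a$ and $c_0+c_1t\ge1$. Hence $\overline Q_k(a)=1/a$. Divide Theorem 10 by $p$, use (7), and let $\alpha',\alpha''\to\alpha$.

For $k\ge4$, put $Z_p=\sqrt{p/2}\,(T_p-1)$ and $\tau_p(a)=\sqrt{p/2}\,(\overline Q_k(a)-1)$. The moments of $Z_p$ converge to those of $Z$. Its density converges to the normal density uniformly on $[-1,1]$.

If $s$ is $(t,a')$-admissible and $a'<a$, then $\mathbb Es(Z_p)\le a$ for large $p$. Hence $\limsup\tau_p(a)\le t_k(a')$.

Conversely, suppose $\tau_p(a)<t$ along a subsequence. There are polynomials $s_p\ge\mathbf 1_{[t,\infty)}$ on $[-\sqrt{p/2},\infty)$ with $\mathbb Es_p(Z_p)\le a$. By (K) they have a limit point, which is $(t,a)$-admissible. Hence $\liminf\tau_p(a)\ge t_k(a)$.

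By Lemma 18, $\tau_p(a)\to t_k(a)$. With (7),
$$\frac p2\log\frac{\overline Q_k(a)}{Q(\alpha)}=\big(t_k(a)-z_\alpha+o(1)\big)\sqrt{p/2}.$$
Insert this in Theorem 10, and let $\alpha',\alpha''\to\alpha$ using Lemma 18. ∎

### C.4 Proof of Proposition 12

Let $\varphi$ be the Gaussian density of one block, and let $u(y)=y_1y_2\mathbf 1_{[-1,1]^2}(y)$. For small $\eta>0$, the functions $\varphi_\pm=\varphi\pm\eta u$ are densities with the same one-dimensional marginals as $\varphi$. Define
$$\nu_1=\tfrac12\varphi_+^{\otimes p/2}+\tfrac12\varphi_-^{\otimes p/2}.$$
A set of three tasks contains at most one complete block. Its other tasks lie in distinct blocks and have the same law under both components. Since $\frac12(\varphi_++\varphi_-)=\varphi$, the law $\nu_1$ has the $3$-marginals of $\mathcal N(0,\Gamma)$.

Let $\mathrm{Ent}$ denote differential entropy. Then
$$\frac{d}{d\eta}\mathrm{Ent}(\varphi-\eta u)\Big|_{\eta=0}=\int u\log\varphi=\frac23\int_{[-1,1]^2}y_1^2y_2^2\,dy>0.$$
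Fix $\eta$ such that $\mathrm{Ent}(\varphi_-)=\mathrm{Ent}(\varphi)+2c$ with $c>0$.

By Chebyshev's inequality, the log-density of $\varphi_-^{\otimes p/2}$ is at most $-\frac p2\mathrm{Ent}(\varphi_-)+C_1\sqrt p$ outside a set of mass $\gamma/2$. Every set of volume at most
$$v=\frac\gamma2\exp\Big(\frac p2\mathrm{Ent}(\varphi_-)-C_1\sqrt p\Big)$$
therefore has $\nu_1$-mass at most $(1+\gamma)/2=1-\alpha-\gamma/2$.

Stirling's formula and (7) give $\log v^{\mathrm{or}}(\Gamma)=\frac p2\mathrm{Ent}(\varphi)+O(\sqrt p)$. Apply Lemma 3 with $\tau=0$. ∎

### C.5 Proof of Theorem 13

**Validity.** Put $A=\Gamma^{-1}$ and $S_0=(q_\Gamma-1)^2$. Given $b$ and $\overline R_i=r$, the four vectors $r_{i,j}$ are independent with mean $r$. Their second-moment matrix is
$$J=\big(1-\tfrac1\ell\big)rr^\top+\tfrac p\ell\operatorname{diag}(r_a^2)\preceq rr^\top+\tfrac{pb^2}\ell I_p.$$
Since $\|r\|^2\le pb^2$ and $\ell\le p$,
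$$\mathbb E\Big(\frac{r_{i,1}^\top Ar_{i,2}}p\Big)^2=\frac{\operatorname{tr}(AJAJ)}{p^2}\le q_\Gamma(r)^2+\frac{2B^2}\ell+\frac{B^2p}{\ell^2}\le q_\Gamma(r)^2+\frac{3B^2p}{\ell^2}.$$
Also $0\le q_\Gamma(r)\le B$, so $S_0(r)\le1+B^2$. Each factor of $G_i$ therefore has mean $q_\Gamma(r)-1$ and second moment at most $\Sigma$. Thus $G_i$ has mean $S_0(r)$ and second moment at most $\Sigma^2$.

By Chebyshev's inequality, with probability at least $1-\delta$,
$$\overline{\mathbb E}S_0\le\hat u\le\overline{\mathbb E}S_0+\frac{2\Sigma}{\sqrt{N\delta}}.\tag{8}$$
This gives (1) for $\mathcal S=\{cS_0:c\ge0\}$ and $\widehat U(cS_0)=c\hat u$. The assumptions give $\alpha_N\ge\alpha/2$. The **Quartic**-region contains the region of $\widehat S=\alpha_NS_0/\hat u$, so it is valid by Theorem 5.

**Volume.** Under $P_\Gamma$, each noise coordinate exceeds $b_0$ in absolute value with probability at most $1/(p^2N)$. Hence $b=b_0$ with probability at least $1-1/p$. In that case $B=2\kappa\log(2p^2N)\ge1$, and a fresh vector is clipped with probability at most $1/(pN)$.

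Since $\mathbb ES_0(R)=2/p$,
$$\overline{\mathbb E}S_0\le\frac2p+\frac{1+B^2}{pN}\le\frac2p+\frac\Sigma{\sqrt{N\delta}}.$$
Moreover $k/7\le\ell\le\sqrt p$, so $\Sigma\le245B^2p/k^2$. By (8),
$$\hat u\le\frac2p+\frac{735\,B^2p}{k^2\sqrt{N\delta}}.$$
Finally $\mathrm{LTHK}\le\frac p2\sqrt{2\hat u/\alpha}-\frac p2\log Q(\alpha)$, and (7) concludes. ∎

### C.6 Proof of Theorem 14

Part (i) hides a correlation in a flat orthogonal matrix, as in the Forrelation problem (Aaronson and Ambainis, 2018). It combines this with the symmetric two-point mixture behind $n^{-1/4}$ rates in mixture models (Chen, 1995).

Let $H$ have entries $\pm\sqrt{2/(p+1)}\,\sin\big(\pi aa'/(p+1)\big)$, with one global sign chosen so that $\operatorname{tr}H\le0$. This matrix is symmetric and orthogonal. Put $\Gamma=I_p+H/2$, whose eigenvalues lie in $\{\frac12,\frac32\}$.

**(i)** For $0<c_0\le1/4$, define
$$\vartheta=c_0\min\Big(1,\frac{\sqrt p}{k\,n^{1/4}}\Big),\qquad\Gamma_\pm=\Gamma\pm\vartheta H,\qquad\nu_1=\tfrac12\mathcal N(0,\Gamma_+)+\tfrac12\mathcal N(0,\Gamma_-).$$
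For $|M|\le k$, put $\Delta=\vartheta\,\Gamma_M^{-1/2}H_M\Gamma_M^{-1/2}$, where the subscript denotes a principal submatrix. Then
$$x:=\operatorname{tr}\Delta^2\le\frac{8\vartheta^2k^2}p\le\frac{8c_0^2}{\sqrt n}\le\frac12.$$
Diagonalizing $\Delta$ and integrating gives the $\chi^2$-divergence of the $M$-marginal of $\nu_1$ from that of $\mathcal N(0,\Gamma)$:
$$1+\chi^2=\frac{\det(I-\Delta^2)^{-1/2}+\det(I+\Delta^2)^{-1/2}}2\le\frac{(1-x)^{-1/2}+(1+x)^{-1/2}}2\le1+x^2.$$
By the chain rule, the Kullback–Leibler divergence between the transcripts is at most $64c_0^4$. By Pinsker's inequality, their total variation distance is at most $6c_0^2$. Choose $c_0$ so that this is at most $\gamma/4$.

For $s\in[\frac14,\frac12]$,
$$\frac d{ds}\log\det(I_p+sH)=\frac{\operatorname{tr}H-ps}{1-s^2}\le-\frac p4.$$
Hence $\log\det\Gamma_-\ge\log\det\Gamma+p\vartheta/4$.

Let $v$ be the least volume of a set of $\mathcal N(0,\Gamma_-)$-mass $\gamma$. By (7), $\log(v/v^{\mathrm{or}}(\Gamma))\ge p\vartheta/8-C\sqrt p$. A set of volume at most $v$ has $\nu_1$-mass at most $(1+\gamma)/2=1-\alpha-\gamma/2$. Apply Lemma 3(ii).

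**(ii)** Obtain $\nu_1$ from $\mathcal N(0,\Gamma)$ as follows. With probability $\frac12$, add an independent uniform variable on $[-T,T]$ to one uniformly chosen coordinate.

Couple the two experiments so that they agree until an altered label is read. This happens with probability at most $nk/(2p)\le\gamma/4$.

The density of the altered component is uniformly $O(1/T)$. For any finite $v$ and large $T$, sets of volume at most $v$ thus have $\nu_1$-mass at most $(1+\gamma)/2$. Lemma 3(ii) gives $\mathbb P[\mathcal V(\widehat C)>v]\ge\gamma/4$. Let $v\to\infty$. ∎

## Appendix D. Concerning the estimated inter-task covariance-matrix case

**Proof of Theorem 15.** The **Moment**-region is valid by Proposition 7. The **Plug-in**-region contains the region of Definition 4 with $\widehat S=s\circ q_{\widehat\Gamma}$ or $\widehat S=0$, so it is valid too.

(i) It suffices to prove the uniform convergence of $\hat f$, by the standard argument of Smale and Zhou (2007). Let $K_x:\mathbb R^p\to\mathcal H$ be the adjoint of evaluation at $x$. Put
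$$\widehat T=\frac1N\sum_{i\in I}K_{X_i}\Pi_iK_{X_i}^*,\qquad T=\frac kp\,\mathbb E[K_XK_X^*],\qquad f_\lambda=(T+\lambda)^{-1}Tf.$$
The first-order condition of (4) gives
$$(\widehat T+\lambda)(\hat f-f_\lambda)=\frac1N\sum_{i\in I}K_{X_i}\Pi_i\big(Y_i-f_\lambda(X_i)\big)-\lambda f_\lambda.$$
The right side has mean $T(f-f_\lambda)-\lambda f_\lambda=0$. Its summands have bounded second moments, because the kernel is bounded and $\|f_\lambda\|_{\mathcal H}\le\|f\|_{\mathcal H}$. Hence
$$\|\hat f-f_\lambda\|_{\mathcal H}=O_P\big(1/(\lambda\sqrt N)\big)=o_P(1).$$
As $\lambda\to0$, $f_\lambda$ converges in $\mathcal H$ to the projection of $f$ on $(\ker T)^\perp$. This projection equals $f$ almost everywhere under $P_X$. Since the kernel is bounded, $\|\hat f-f\|_{L^\infty(P_X)}\to0$ in probability.

(ii) By (i) and Proposition 7, $\widehat\Gamma\to\Gamma$, all the $\hat\mu_\beta$ converge, and $\rho_N\to0$, in probability. Hence
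$$\widehat U(s\circ q_{\widehat\Gamma})\to\mathbb Es(T_p)\le\alpha'<\alpha.$$
With probability tending to one, the output is therefore the ellipsoid, of volume $\omega_p\det(\widehat\Gamma)^{1/2}(pt)^{p/2}$. Divide by $v^{\mathrm{or}}(\Gamma)$. ∎
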